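# Cutoff for the Gibbs Sampler for Normal Means With a Dirichlet Process Prior of Large Precision

Claude

*Autonomous unpublished manuscript*

In this article, the number of steps needed by Escobar's Gibbs sampler is determined when the precision $A_0$ of the Dirichlet process is comparable to the sample size $n$. The base measure is assumed to be nonatomic, with density at least $1/R$ on a supporting interval that contains the data. The data and their order are otherwise arbitrary. When $A_0=n^{1+o(1)}$ and $R=n^{o(1)}$, the worst-case total variation distance from the posterior falls from near 1 to near 0 at step $(1+o(1))\theta^{-1}\log n$, where $\theta$ is computed from the data by a concave maximization. Up to a vanishing error, this distance equals the worst-case probability that an initial value is still in use. When $R$, $A_0/n$, and $n/A_0$ are bounded, the fall takes a bounded number of steps and follows a Gumbel curve. When $R=n^{o(1)}$ and $A_0\le n^{1-\epsilon}$, at least a power of $n$ steps is necessary.

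KEY WORDS: Branching process; Coupling; Mixing time; Mixtures of Dirichlet processes; Systematic scan.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be unobserved draws from a distribution $G$, and let each observation $Y_i$ be $X_i$ plus an independent standard normal error. Give $G$ a Dirichlet process prior with base measure $G_0$ and precision $A_0$. Escobar (1994, theorem 2) proved that redrawing $X_1,\dots,X_n$ in turn from their conditional distributions gives a Markov chain that converges in distribution to the posterior from any initial values. That theorem provides no rate. This article finds the number of steps needed, including the leading constant, when $A_0$ is comparable to $n$ and $G_0$ belongs to a class that contains the uniform distributions used by Escobar. The value $A_0=n$ is one of the four in his prior for $A_0$.

Escobar and West (1995) established convergence in total variation for a related sampler. The closest work on rates is that of Petrone, Roberts, and Rosenthal (1998). They proved uniform ergodicity with a quantitative bound, sharpened the bound in a special case, and left sharper general bounds as an open problem. MacEachern (1994) and Neal (2000) discussed why the sampler can be slow: a value shared by many coordinates can be removed only one coordinate at a time.

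An abrupt fall in the distance from stationarity is called a *cutoff* (Diaconis 1996), and sharp results are known for several neighboring chains. With a constant likelihood and random updating, the sampler is a neutral Moran model (see Donnelly and Rodrigues 2000; Khare and Zhou 2009; Corujo 2020). Jonasson (2026) obtained cutoff for random-scan samplers of finite multinomial mixtures whose Dirichlet parameters grow in proportion to $n$. Blanca and Rafid (2026) obtained cutoff for the systematic scan of the mean-field Potts model. In the last two settings each coordinate has a fixed finite set of values. Here the values are continuous, the number of distinct values grows with $n$, and every coordinate has its own likelihood. I know of no published cutoff theorem for the posterior of a Dirichlet process mixture of normals.

In Section 2 the rate $\theta$ is defined. Section 3 contains the main theorem and the limiting shape of the distance. Section 4 treats smaller and larger values of $A_0$, and Section 5 treats nonnormal errors. Section 6 states what remains unsettled. All four theorems are proved in the Appendix.

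## 2. THE SAMPLER AND ITS RATE

Let $\phi$ be the standard normal density. One *step* of the sampler replaces $X_i$, for $i=1,\dots,n$ in order, by a draw from the distribution proportional to

$$\phi(Y_i-x)\Big[A_0G_0(dx)+\sum_{j\ne i}\delta_{X_j}(dx)\Big].\tag{1}$$

The posterior distribution $\pi$ is stationary for this chain. The data and $(A_0,G_0)$ are treated as fixed, and the following condition is assumed in Sections 2–4.

*Condition R.* The distribution $G_0$ has no atoms and is supported on a compact interval $I$ that contains the data. For some $R\ge1$, $G_0(dx)\ge R^{-1}dx$ on $I$.

A uniform distribution on $[\min Y_i-r,\max Y_i+r]$ satisfies the condition, with $R$ the larger of 1 and the length of the interval.

**Theorem 1.** Under Condition R there are unique positive numbers $f_1,\dots,f_n$ such that $D(x)=\sum_i\phi(Y_i-x)/f_i$ is less than 1 on $I$ and

$$f_i=A_0\int\frac{\phi(Y_i-x)}{1-D(x)}\,G_0(dx),\qquad i=1,\dots,n.\tag{2}$$

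The maximum $D_*$ of $D$ satisfies

$$\Big[\frac{A_0}{2R(n+A_0)}\Big]^2\le1-D_*\le\frac{A_0}{n+A_0}.\tag{3}$$

The proof obtains the numbers $1/f_i$ by maximizing a strictly concave function. Define $\theta>0$ and $m_*$ by

$$\frac{\theta}{e^\theta-1}=D_*,\qquad m_*=\frac{\log n}{\theta}.\tag{4}$$

Neither number depends on the order of the observations.

To interpret (4), note that near equilibrium coordinate $i$ copies a given coordinate of value $x$ with probability about $\phi(Y_i-x)/f_i$. Each copy of $x$ therefore lives for one step and has about $D(x)$ offspring. A branching process of this kind, with mean $D_*$, decays at the rate $\theta$ that solves $D_*\int_0^1e^{\theta v}dv=1$.

## 3. THE DISTANCE FROM THE POSTERIOR DISTRIBUTION

### 3.1 Location of the Cutoff

For initial values $\mathbf x\in I^n$, let $\mathbf X^{(m)}$ be the state after $m$ steps, and put

$$d_{\mathbf x}(m)=\sup_E|P_{\mathbf x}(\mathbf X^{(m)}\in E)-\pi(E)|,\qquad
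\sigma_{\mathbf x}(m)=P_{\mathbf x}\big(X_i^{(m)}\in\{x_1,\dots,x_n\}\text{ for some }i\big).$$

Let $d(m)$ and $\sigma(m)$ be the suprema over $\mathbf x$. Finally, let

$$B=R\,(n/A_0+A_0/n).$$

**Theorem 2.** There is an absolute constant $C$ such that the following statements hold under Condition R, for all $n$, $A_0$, and $m$.

(a) The distance is determined by the survival of the initial values:

$$\sigma(m)\le d(m)\le\sigma(m)+B^Cn^{-1/300}.$$

If $m\ge0.99m_*+2$, then the same inequalities hold for $\sigma_{\mathbf x}(m)$ and $d_{\mathbf x}(m)$, for every $\mathbf x$.

(b) The distance falls near $m_*$:

$$1-B^C\big[e^{\theta(m-m_*)/3}+n^{-1/300}\big]\le d(m)\le B^C\big[e^{-\theta(m-m_*)}+n^{-1/300}\big].$$

The bounds are informative when $B$ is below a small power of $n$. Let $m(\epsilon)$ be the first $m$ with $d(m)\le\epsilon$. If $B=n^{o(1)}$, then part (b) gives, for each fixed $\epsilon\in(0,1)$,

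$$m(\epsilon)=\frac{\log n+O(\log B)}{\theta}.\tag{5}$$

Rounding to an integer is absorbed here, because (3) and (4) give $\theta=O(\log B)$. Thus the sampler has a cutoff at $m_*$.

For example, take $A_0=an$ with any fixed $a>0$, and take the uniform $G_0$ of Section 2 with fixed $r$. If the data come from a normal or boundedly supported $G$, then $B=O(\sqrt{\log n})$ almost surely, so (5) applies.

Part (a) also supplies a diagnostic when $B=n^{o(1)}$. Run independent copies of the chain from $\mathbf x$ for $m\ge0.99m_*+2$ steps. The fraction of runs that still contain an initial value estimates $d_{\mathbf x}(m)$ with vanishing bias.

### 3.2 Shape of the Cutoff

**Theorem 3.** Consider any sequence of problems satisfying Condition R in which $n\to\infty$ and $B$ is bounded. There are numbers $m_0=m_*+O(1)$ such that

$$\sup_{m\ge0}\Big|d(m)-\big[1-\exp\{-e^{-\theta(m-m_0)}\}\big]\Big|\to0.$$

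### 3.3 Method of Proof

A worst-case comparison of two conditional distributions in (1) gives a contraction only when $A_0/n$ is large. The proof of Theorem 2 instead shows by an energy inequality that the linearized chain is stable for every order of the data. Two coupled chains then differ in fewer than about $n^{0.24}$ coordinates at step $0.99m_*$. This is enough to equilibrate the positions of all coordinates on a fine grid. Inside a grid cell the likelihood is nearly constant, and equilibrium is reached there once the initial values are gone.

Several ingredients are borrowed. Relative entropy is used during the burn-in as Csiszár and Tusnády (1984) used it for the deterministic iteration for mixing weights. A burn-in followed by a coupling is the plan of Levin, Luczak, and Peres (2010). The passage from closeness to total variation is in the spirit of one-shot coupling (Roberts and Rosenthal 2002). The link between loss of the initial types and equilibrium is known for neutral models (Donnelly and Rodrigues 2000). Theorem 3 adapts the classical survival estimate for subcritical branching processes (see Jagers 1975).

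## 4. OTHER VALUES OF $A_0$

Convergence in $n^{o(1)}$ steps requires a large precision.

**Theorem 4.** Under Condition R, for every $A_0>0$,

$$m(1/16)\ge\frac{n}{20R\sqrt n+8A_0\log(1+n/A_0)}.$$

At the other extreme, a standard Dobrushin argument (compare Dyer, Goldberg, and Jerrum 2008), given in Section A.4, yields

$$d(m)\le n\,(2R^2n/A_0)^m.\tag{6}$$

Suppose that $R=n^{o(1)}$. Theorem 4, together with (3), (5), and (6), shows that $m(1/16)\le n^{o(1)}$ if and only if $A_0\ge n^{1-o(1)}$.

## 5. EXTENSIONS

Normality is needed only to verify three bounds. Let $G_0$ be uniform on $[0,1]$, and replace $\phi(Y_i-x)$ by any positive likelihood $\lambda_i(x)$. Suppose that, for some $B\ge2$,

$$|\log\lambda_i(x)-\log\lambda_i(x')|\le B|x-x'|,\qquad B^{-1}\le A_0/n\le B,\qquad 1-D_*\ge B^{-1}.\tag{7}$$

The first bound already guarantees that (2) has a unique solution with $D<1$. Theorems 2 and 3 hold under (7) with this $B$, and they are proved in that form. The likelihoods need not come from a common family.

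## 6. CONCLUSION

When $A_0$ is comparable to $n$ and $R=n^{o(1)}$, the sampler reaches the posterior when it has discarded its initial values. From the worst start this happens near step $\theta^{-1}\log n$.

The constants have not been optimized, and the bounds are not meant for numerical use at small $n$. For fixed $A_0$ this article gives only the lower bound of Theorem 4. Base measures of unbounded support and multivariate means are not covered.

## APPENDIX: PROOFS

Write $\alpha=A_0G_0$ and $\langle f,\mu\rangle=\int f\,d\mu$. The quantile function of $G_0$ is a homeomorphism from $[0,1]$ onto $I$ with Lipschitz constant at most $R$, and $|I|\le R$. After this change of variable, $G_0$ is uniform on $[0,1]$ and each $\log\lambda_i$ has Lipschitz constant at most $R^2$. These coordinates are used unless stated otherwise.

### A.1 Proof of Theorem 1

On the bounded convex set of positive vectors $w$ for which $D=\sum_iw_i\lambda_i\le1$, consider

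$$\Phi(w)=\sum_i\log w_i+\int\log(1-D)\,d\alpha.$$

This function is upper semicontinuous, is strictly concave where finite, and tends to $-\infty$ when any $w_i\to0$. It therefore has a unique maximizer.

Suppose that $D(x_*)=1$ for some $x_*$ at the maximizer. Then $1-D(x)=O(|x-x_*|)$, so

$$\frac{d}{ds}\Phi(sw)=\frac ns-\int\frac{D}{1-sD}\,d\alpha\to-\infty\qquad(s\uparrow1),$$

which contradicts maximality. The maximizer is thus interior. With $f_i=1/w_i$, Equation (2) says exactly that $\nabla\Phi=0$. This proves existence and uniqueness.

Put $p_i=\lambda_i/f_i$, and let $g$ be the measure $\alpha/(1-D)$. Then

$$\langle p_i,g\rangle=1,\qquad g=\alpha+\sum_{i=1}^np_ig,\qquad\langle1,g\rangle=A_0+n.\tag{A.1}$$

In particular, $n=\langle D,g\rangle\le D_*(A_0+n)$, which is the upper bound in (3).

In the original coordinates, $D$ attains its maximum over the real line at a point $x_*\in[\min Y_i,\max Y_i]$, and $D''\ge-D\ge-1$. With $\delta=1-D_*$, it follows that $1-D(x)\le2\delta$ when $|x-x_*|\le\sqrt\delta$. This set has $G_0$ probability at least $\sqrt\delta/R$. Hence $A_0+n\ge A_0/(2R\sqrt\delta)$, which completes the proof.

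By (3), Condition R implies (7) with $B^6$ in place of $B$. It remains to prove Theorems 2 and 3 under (7).

### A.2 Proof of Theorem 2

Write $a\lesssim b$ if $a\le B^Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. We may assume that $B\le n^c$ for a small absolute $c>0$, because otherwise the theorem is trivial for large $C$. As $B\ge2$, this also makes $n$ as large as needed.

Extend $p_t$ to all integers with period $n$, and let $\bar p=\max_{t,x}p_t(x)$. By (7), $1\ge\langle p_t,\alpha\rangle\ge A_0\max_xp_t(x)/(2B)$. Also, $D_*\ge n/(n+A_0)$, and (4) gives $e^{-\theta}\le D_*\le e^{-\theta/2}$. Consequently,

$$n\bar p\asymp D_*\asymp\theta\asymp e^\theta\asymp1,$$

and each $p_t$ has Lipschitz constant $\lesssim1/n$.

List the successive draws as $Z_1,Z_2,\dots$, with $Z_{i-n}=x_i$, so that $\mathbf X^{(m)}=(Z_{(m-1)n+1},\dots,Z_{mn})$. Let $W_t=\{t-n+1,\dots,t-1\}$. Given the past, $Z_t$ has distribution

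$$\nu_t=\frac{p_tN_t}{S_t},\qquad N_t=\alpha+\sum_{s\in W_t}\delta_{Z_s},\qquad S_t=\langle p_t,N_t\rangle.\tag{A.2}$$

Note that $1-D_*\le S_t\le1+n\bar p$. Call a draw *old* if it belongs to $\{x_1,\dots,x_n\}$, and *new* otherwise. Set $\bar m=\lceil2m_*\rceil$ and $T=n(\bar m+2)\lesssim n\log n$.

For a signed measure $\mu$, let $\|\mu\|$ be the mass of $|\mu|$. Let $\|\mu\|_*$ be the supremum of $\langle f,\mu\rangle$ over functions whose sup norm and Lipschitz constant are at most 1. Finally, let $\psi(v)=v-1-\log v$.

Parts A and B are preliminary. Parts C and D estimate $\sigma(m)$, Parts E and F construct the coupling, and Part G compares $d$ with $\sigma$.

**Part A.** Fix $x$ and numbers $\varepsilon_t\ge0$. Given $s$, put $a_s=1$ and $a_r=0$ for $r<s$. For $t>s$, define $H^\varepsilon_{t,s}(x)=\sum_{r\in W_t}a_r$ and $a_t=(1+\varepsilon_t)p_t(x)H^\varepsilon_{t,s}(x)$. Then, with $\kappa=e^{1+2\theta}n\bar p\asymp1$,

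$$H^\varepsilon_{t,s}(x)\le e^{1+2\theta}\exp\Big\{-\frac{\theta(t-s)}n+\frac\kappa n\sum_{s<r<t}\varepsilon_r\Big\}.\tag{A.3}$$

*Proof of A.* Define a clock by $\tau_0=0$ and $\tau_t-\tau_{t-1}=p_t(x)/D(x)$, so that $\tau_{t+n}=\tau_t+1$. By (4), $y_t=e^{-\theta\tau_t}$ equals $D_*\int_{\tau_t-1}^{\tau_t}e^{-\theta v}dv$. Comparison with a lower Riemann sum gives

$$0\le y_t-\sum_{r\in W_t}p_r(x)y_r.\tag{A.4}$$

If $D(x)=D_*$, then the mesh is $\lesssim1/n$, and the right side of (A.4) is $\lesssim y_t/n$. This will be used in Part D.

For $s<t<s+n$ we have $H^0_{t,s}\le\prod_{s<r<t}(1+p_r)\le e\le e^{1+\theta}y_t/y_s$. By (A.4) and induction, the last bound holds for all $t>s$. Because $\tau_t-\tau_s\ge(t-s)/n-1$, this is (A.3) for $\varepsilon=0$. The general case follows by applying the discrete Gronwall inequality to

$$H^\varepsilon_{t,s}=H^0_{t,s}+\sum_{s<r<t}H^0_{t,r}\,\varepsilon_rp_r\,H^\varepsilon_{r,s}.$$

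This proves Part A.

The constant sequence $\varepsilon_0=\theta/(10\kappa)<1$ gives the rate $0.9\theta$ in (A.3). Also, for nonnegative measures that vanish for all sufficiently negative $t$, induction shows that

$$\mu_t\le(1+\varepsilon_t)p_t\sum_{s\in W_t}\mu_s+\beta_t\ \text{ for all }t\quad\Longrightarrow\quad\sum_{s\in W_t}\mu_s\le\sum_{s<t}H^\varepsilon_{t,s}\beta_s.\tag{A.5}$$

**Part B.** Suppose that the conditional distribution $\nu_t$ of $Z_t$ is at least $e^{-\eta}p_tg$ for $1\le t\le n$ and is given by (A.2) for $t>n$. There are nonrandom $\varepsilon_t\lesssim\sqrt\eta\,e^{-\theta t/(8n)}+n^{-1/10}$ such that, with probability at least $1-n^{-3}$,

$$n^{-1}\|N_t-g\|_*+|S_t^{-1}-1|\le\varepsilon_t\qquad\text{for all }n<t\le T.\tag{A.6}$$

For the sampler with any initial values, the hypothesis holds with $\eta\lesssim1$.

*Proof of B.* The last assertion follows from $N_t\ge\alpha\ge(1-D_*)g$ and $S_t\lesssim1$.

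Divide $[0,1]$ into $\lceil n^{1/4}\rceil$ equal cells $J$. By Azuma's inequality and a union bound, with probability at least $1-n^{-3}$,

$$\Big|N_t(J)-\alpha(J)-\sum_{s\in W_t}\nu_s(J)\Big|\le\sqrt n\log n\tag{A.7}$$

for all $J$ and all $n<t\le T$. Work on this event, and define

$$q_t(J)=\int_Jp_t\,dg,\quad\hat p_t(J)=\frac{q_t(J)}{g(J)},\quad v_t(J)=\frac{\nu_t(J)}{q_t(J)},\quad U_t=1+\sum_{s\in W_t}\hat p_s(v_s-1).$$

By (A.1), $g(J)U_t(J)=\alpha(J)+q_t(J)+\sum_{s\in W_t}\nu_s(J)$. Moreover, $N_t(J)\ge\alpha(J)\gtrsim n^{3/4}$, and $\log p_t$ varies by at most $Bn^{-1/4}$ on $J$. Therefore, with $\zeta=n^{-1/5}$,

$$e^{-\zeta}U_t/S_t\le v_t\le e^{\zeta}U_t/S_t\qquad(n<t\le T).$$

Let $\mathcal E_t=\sum_Jq_t\psi(v_t)=-\sum_Jq_t\log v_t$. For $t\le n$ we have $\mathcal E_t\le\eta$. For $t>n$, the identity $\sum_Jq_tv_t=1$ gives $\log S_t\le\zeta+\sum_Jq_t(U_t-1)$. Now $U_t$ is a convex combination of 1 and the $v_s$, and $q_t\hat p_s=\hat p_tq_s$. Hence

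$$\mathcal E_t\le2\zeta+\sum_Jq_t\psi(U_t)\le2\zeta+\sum_{s\in W_t}\sum_J\hat p_t\,q_s\psi(v_s).$$

Fix $n<u\le T$, multiply by $w_t=e^{\theta(t-u)/(4n)}$, and sum over $t\le u$. For each $s$ and $J$,

$$\sum_{t:\,s\in W_t}w_t\hat p_t(J)\le D_*e^{\theta/4}w_s\le e^{-\theta/4}w_s.$$

It follows that $\sum_{t=1}^uw_t\mathcal E_t\lesssim n(\eta e^{-\theta u/(4n)}+\zeta)$. The inequalities of Pinsker and Cauchy–Schwarz give

$$\sum_{s\in W_u}\sum_J|\nu_s(J)-q_s(J)|\lesssim n\big(\sqrt\eta\,e^{-\theta u/(8n)}+n^{-1/10}\big).$$

By (A.1) and (A.7), the same bound holds for $\sum_J|N_u(J)-g(J)|$. It then holds for $\|N_u-g\|_*$, because the cells have width at most $n^{-1/4}$. Finally, $S_u-1=\langle p_u,N_u-g\rangle$. This proves Part B.

Let $\mathcal G_t$ be the event that the inequality in (A.6) holds at all times in $(n,t]$. These events decrease in $t$, and $\mathcal G_t$ is determined by the draws before time $t$.

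**Part C.** For any initial values and $t\le T$, $P(Z_t\text{ is old})\lesssim e^{-\theta t/n}$. Consequently, $\sigma(m)\lesssim ne^{-\theta m}$ for $m\le\bar m$.

*Proof of C.* Take $\varepsilon_t$ from Part B. Choose $t_0\ge n$ with $e^{\theta t_0/n}\lesssim1$ and $\kappa n^{-1}\sum_{t_0<t\le T}\varepsilon_t\le1$. The claim is trivial for $t\le t_0$.

Let $\mu_t(\cdot)=P(Z_t\in\cdot,\ Z_t\text{ old},\ \mathcal G_t)$. Because $\alpha$ has no atoms, $\mu_t\le(1+\varepsilon_t)p_t\sum_{s\in W_t}\mu_s$ for $t>t_0$. Apply (A.5) and (A.3), taking $\beta_t=\mu_t$ and $\varepsilon_t=0$ for $t\le t_0$, and $\beta_t=0$ afterward. This gives $\|\mu_t\|\lesssim e^{-\theta t/n}$. The complement of $\mathcal G_t$ contributes at most $n^{-3}\lesssim e^{-\theta T/n}$.

**Part D.** For every $m$, $1-\sigma(m)\lesssim(e^{\theta m}/n)^{1/3}+n^{-1/11}$.

*Proof of D.* Put $\eta=(e^{\theta m}/n)^{2/3}$. We may assume that $\eta\le1/2$, so that $m\le m_*$. Let $x_*$ maximize $D$, define $y_t$ at $x_*$ as in Part A, and set $b_t=\eta p_t(x_*)y_t/\bar p$.

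Draw $Z_1,\dots,Z_n$ independently from the distributions $(1-b_t)p_tg+b_t\delta_{x_*}$, and use them as random initial values. Part B applies with $2\eta$ in place of $\eta$, and it gives

$$n^{-1}\sum_{n<t\le T}\varepsilon_t\lesssim\sqrt\eta+n^{-1/11}.$$

We may assume that the left side is at most $1/\kappa$, because otherwise the claim is trivial.

For the rest of this part, evaluate $p_t$ at $x_*$. Let $I_t$ be the indicator of $Z_t=x_*$, and let $C_t=\sum_{s\in W_t}I_s$. By (A.5) and (A.3),

$$E[I_t;\mathcal G_t]\lesssim\eta e^{-\theta t/n},\qquad E[C_t;\mathcal G_t]\lesssim n\eta e^{-\theta t/n}.$$

Put $\xi_t=I_t-b_t$ for $1\le t\le n$. For $t>n$ we have $I_t-b_t=p_t\sum_{s\in W_t}(I_s-b_s)+\xi_t$, where

$$\xi_t=\Big[I_t-\frac{p_tC_t}{S_t}\Big]+(S_t^{-1}-1)p_tC_t-\Big[b_t-p_t\sum_{s\in W_t}b_s\Big].\tag{A.8}$$

The first bracket is a martingale difference. By the remark after (A.4), the last bracket is nonnegative and $\lesssim b_t/n$.

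Let $u=(m+1)n+1$ and $M=\sum_{s\in W_u}b_s\asymp n\eta e^{-\theta m}$. Solving the recursion writes $C_u-M$ as a linear combination of the $\xi_s$, with nonrandom coefficients between 0 and $H^0_{u,s}(x_*)$. On $\mathcal G_u$ we may multiply each $\xi_s$ by $1_{\mathcal G_s}$. The martingale terms, including those with $s\le n$, then have total variance

$$\lesssim\sum_{s<u}e^{-2\theta(u-s)/n}\,\eta e^{-\theta s/n}\lesssim M.$$

The remaining terms of (A.8) contribute $\lesssim(\sqrt\eta+n^{-1/11})M$ in absolute mean. By the inequalities of Chebyshev and Markov,

$$P(C_u=0)\lesssim M^{-1}+\sqrt\eta+n^{-1/11}\lesssim\sqrt\eta+n^{-1/11}.$$

If $C_u>0$, then almost surely $x_*$ is an initial value that has survived $m$ steps. Hence $\sigma(m)\ge P(C_u>0)$, and Part D follows.

**Part E.** Suppose that signed measures $\omega_t$ and $\xi_t$ vanish for all sufficiently negative $t$ and satisfy

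$$\omega_t=p_t\Delta_t-c_tp_tg+\xi_t,\qquad\Delta_t=\sum_{s\in W_t}\omega_s,\qquad c_t=\langle p_t,\Delta_t\rangle.\tag{A.9}$$

Then $c_t=\sum_{s<t}\langle\Gamma_{t,s},\xi_s\rangle$, where the functions $\Gamma_{t,s}$ do not depend on $\xi$. Their sup norms and Lipschitz constants are $\lesssim n^{-1}e^{-0.78\theta(t-s)/n}$.

*Proof of E.* By linearity, $\Gamma_{t,s}(x)$ is the value of $c_t$ when the only input is $\xi_s=\delta_x$. In that case $\omega_t=a_t\delta_x+v_tp_tg$ for $t>s$. Here $a_t=p_t(x)H^0_{t,s}(x)$, the functions $v_r$ vanish for $r\le s$, and

$$v_t=U_t-c_t,\qquad U_t=\sum_{r\in W_t}p_rv_r,\qquad c_t=a_t+(U_t,1)_t,\tag{A.10}$$

where $(\cdot,\cdot)_t$ is the inner product of $L^2(p_tg)$. Equation (A.10) defines a linear map from $(a_t)$ to $(c_t)$ that does not depend on $x$.

The function $a_t(x)$ is a sum of products of factors $p_r(x)$. The logarithm of a product of $k$ factors has Lipschitz constant at most $Bk\le B(1+\varepsilon_0)^k/\varepsilon_0$. By Part A, the sup norm and Lipschitz constant of $a_t$ are therefore $\lesssim n^{-1}e^{-0.9\theta(t-s)/n}$. Put $w_t=e^{0.78\theta(t-s)/n}$. It is now enough to show that, for any real sequence $(a_t)$ in (A.10),

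$$|a_t|\le n^{-1}e^{-0.9\theta(t-s)/n}\ \text{ for all }t>s\quad\Longrightarrow\quad w_t|c_t|\lesssim1/n.$$

Fix $u>s$, and let $Q=\sum_{s<t\le u}w_t^2(v_t,v_t)_t$. Because $|(U_t,1)_t|\le\bar p\sum_{r\in W_t}(v_r,v_r)_r^{1/2}$,

$$w_t|c_t|\lesssim1/n+\sqrt{Q/n}\qquad(s<t\le u).\tag{A.11}$$

Next, $(v_t,1)_t=-a_t$, so

$$(v_t,v_t)_t=(v_t,U_t)_t+c_ta_t.\tag{A.12}$$

For $r\in W_t$, use $w_t^2v_tv_r\le\frac12e^{0.78\theta(t-r)/n}(w_t^2v_t^2+w_r^2v_r^2)$. Periodicity and convexity give, at every point of $[0,1]$,

$$\sum_{0<|l|<n}e^{0.78\theta|l|/n}p_{t+l}=\sum_{l=1}^{n-1}\big[e^{0.78\theta l/n}+e^{0.78\theta(n-l)/n}\big]p_{t+l}\le D_*(1+e^{0.78\theta}).$$

Therefore, $\sum_{s<t\le u}w_t^2(v_t,U_t)_t\le\rho Q$, where $\rho=D_*(1+e^{0.78\theta})/2$.

The sequence $(k+1)0.79^k$ is largest at $k=3$, where it is below 2. Comparing power series gives $1+e^{0.79\theta}\le2(e^\theta-1)/\theta=2/D_*$. Hence $1-\rho\ge D_*\theta/200\gtrsim1$.

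Because $\sum_tw_t|a_t|\lesssim1$, Equations (A.11) and (A.12) now give $Q\lesssim1/n+\sqrt{Q/n}$. Thus $Q\lesssim1/n$, and (A.11) proves Part E.

**Part F.** Chains with any two initial states can be coupled so that, for $m\le\bar m$, the expected number of coordinates at which they differ after $m$ steps is $\lesssim ne^{-0.77\theta m}+1$.

*Proof of F.* Mark the second chain by primes, and couple each pair of draws maximally. Put $\omega_t=\delta_{Z_t}-\delta_{Z_t'}$, with $\omega_t=0$ for $t<1-n$. Define $\Delta_t$, $c_t$, and $\xi_t$ by (A.9), so that always $\|\xi_t\|\lesssim1$. For $t\ge1$, the conditional means of $\omega_t$ and $|\omega_t|$ are $\nu_t-\nu_t'$ and $|\nu_t-\nu_t'|$, and

$$\nu_t-\nu_t'=(p_t\Delta_t-c_t\nu_t')/S_t.\tag{A.13}$$

Thus $\xi_t$ is the sum of the martingale difference $\omega_t-(\nu_t-\nu'_t)$ and the remainder

$$r_t=(S_t^{-1}-1)p_t\Delta_t-c_tp_t\big[N_t'/(S_tS_t')-g\big].$$

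Let $\gamma\le\varepsilon_0$ be a fixed negative power of $B$, to be chosen later. Until then, no implied constant depends on $\gamma$. Choose $t_0\ge n$, with $e^{\theta t_0/n}\lesssim\gamma^{-8}$, such that $\varepsilon_t\le\gamma$ in Part B for $t>t_0$. Let $\mathcal G_t$ now refer to both chains. For $t>t_0$, on $\mathcal G_t$ we have $\|r_t\|_*\lesssim\gamma\|\Delta_t\|/n$.

Define

$$\mu_t=E[\,|\omega_t|;\mathcal G_t],\qquad k_t=e^{-0.77\theta(t-t_0)/n}+\frac1{\gamma n},\qquad\Lambda=\max_{t\le T}\frac{\|\mu_t\|}{k_t}.$$

Then $\|\mu_t\|\le2k_t$ for $t\le t_0$, and

$$\sum_{s<t}e^{-0.78\theta(t-s)/n}k_s\lesssim nk_t.\tag{A.14}$$

For $t>t_0$, expand $c_t$ by Part E. On $\mathcal G_t$ we may multiply the $s$th term by $1_{\mathcal G_s}$. By (A.14), the terms with $s\le t_0$ contribute $\lesssim k_t$, and the later remainders contribute $\lesssim\gamma\Lambda k_t$ in absolute mean. Because $\|\omega_s\|^2=2\|\omega_s\|$, the later martingale terms have total variance $\lesssim\Lambda k_t/n\le\gamma\Lambda k_t^2$. Hence

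$$E[\,|c_t|;\mathcal G_t]\lesssim(1+\gamma\Lambda)k_t.$$

By (A.13), it follows that

$$\mu_t\le(1+\varepsilon_0)p_t\sum_{s\in W_t}\mu_s+\beta_t,\qquad\|\beta_t\|\lesssim(1+\gamma\Lambda)k_t,$$

where $\beta_t=2E[\,|c_t|\nu_t';\mathcal G_t]$ for $t>t_0$ and $\beta_t=\mu_t$ otherwise. Equations (A.5), (A.3), and (A.14) yield $\Lambda\le B^{C_1}(1+\gamma\Lambda)$ for an absolute constant $C_1$.

Choose $\gamma\le B^{-C_1}/2$. Then $\Lambda\lesssim1$ and $k_t\lesssim e^{-0.77\theta t/n}+1/n$. Summing $P(Z_t\ne Z_t')\le\|\mu_t\|+2n^{-3}$ over the $m$th step proves Part F.

**Part G.** Let $m_1=\lceil0.99m_*\rceil$. For every $\mathbf x$ and $m_1<m\le\bar m$, $d_{\mathbf x}(m)-\sigma_{\mathbf x}(m)\lesssim n^{-1/300}$.

*Proof of G.* Divide $[0,1]$ into $K=\lceil n^{0.505}\rceil$ equal cells, and call the cell that contains a value its *label*. Let $\tilde p_t$ equal the minimum of $p_t$ on each cell. Call the sampler with these likelihoods the *rounded chain*, and let $\tilde\pi$ be its posterior distribution. The labels of the rounded chain form a Markov chain.

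At a common state, the log density ratio of the two update distributions has oscillation at most $2B/K$. By Hoeffding's lemma, their relative entropy is at most $B^2/(2K^2)$. By the chain rule and Pinsker's inequality, the paths of the two chains through step $\bar m$, from a common start, are at total variation distance

$$\lesssim\sqrt T/K\lesssim n^{-1/300}.\tag{A.15}$$

Next, run one step of the rounded chain from each of two states that differ in $M$ coordinates. Given the same earlier labels in this step, the cell masses satisfy $\sum_J|N(J)-N'(J)|\le2M$ and $N'(J)\ge A_0/K$. Because $\psi(v)\le(v-1)^2/v$, the relative entropy between the distributions of the next label is at most

$$\sum_J\nu(J)\,\psi\Big(\frac{N'(J)}{N(J)}\Big)\le\sum_J\frac{\tilde p(J)}{S}\,\frac{[N(J)-N'(J)]^2}{N'(J)}\lesssim\frac{M^2K}{n^2}.$$

The two label vectors after this step are therefore at distance $\lesssim M\sqrt{K/n}$.

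Part F couples two copies of the original chain at step $m_1$ with $EM\lesssim n^{0.2377}$, and $\sqrt{K/n}\lesssim n^{-0.2475}$. Together with (A.15), this shows that the label distributions of the rounded chain from any two starts are at distance $\lesssim n^{-1/300}$ at step $m_1+1$. By the Markov property, the same is true at all later steps. Averaging the second start over $\tilde\pi$ shows that they are equally close to the label distribution under $\tilde\pi$.

Now mark each draw of the rounded chain as old or new. Given the history of labels and marks, the current new values in different cells are independent, and those in cell $J$ form a Pólya urn sequence with parameter $\alpha|_J$ (Blackwell and MacQueen 1973). This follows by induction from three facts:

1. Deleting a coordinate preserves the property, by exchangeability.
2. The probabilities of the next label and mark depend only on earlier labels and marks.
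3. Given that the next draw is new and lies in $J$, it follows the urn rule based on $\alpha|_J$ and the remaining new values in $J$.

Under $\tilde\pi$, the values have this same conditional distribution given the labels, because the likelihood depends only on the labels. Thus the distance of the rounded chain from $\tilde\pi$ is at most the distance between the label distributions plus the probability that an old value remains.

By (A.15), the original chain at step $m$ is therefore within $\sigma_{\mathbf x}(m)+B^Cn^{-1/300}$ of $\tilde\pi$. Take $m=\bar m$, average $\mathbf x$ over $\pi$, and apply Part C. This shows that $\pi$ and $\tilde\pi$ are at distance $\lesssim n^{-1/300}$, which proves Part G.

To finish the proof of the theorem, note that $d_{\mathbf x}(m)\ge\sigma_{\mathbf x}(m)$, because the marginals of $\pi$ have no atoms. Parts C and G give $d(\bar m)\lesssim n^{-1/300}$, and $d$ is nonincreasing. With Part G, this proves (a) for $m\ge0.99m_*+2$. For smaller $m$, Part D gives $1-\sigma(m)\lesssim n^{-1/300}$, so the first assertion of (a) again holds. Statement (b) follows from (a), Parts C and D, and the monotonicity of $d$.

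### A.3 Proof of Theorem 3

Keep the preceding notation, and restrict $m$ to a fixed bounded distance from $m_*$. Constants may depend on that distance and on the bound for $B$, but all estimates are uniform in $\mathbf x$. Let $k=\lceil\log\log n\rceil$ and $V_j=\{jn+1,\dots,(j+1)n\}$.

Define functions $h_t$ by $h_t=0$ for $t>mn$, $h_t=1$ for $t\in V_{m-1}$, and

$$h_t=1-\exp\Big\{-\sum_{t<r<t+n}p_rh_r\Big\}\qquad\text{for }t\le(m-1)n.$$

For $z\in[0,1]$, let $\tau_t$ be the clock of Part A at $z$, and let $\theta_z\ge\theta$ solve (4) with $D(z)$ in place of $D_*$. Backward induction and a Riemann sum give

$$h_t(z)\le\exp\{\theta'(\tau_{t-1}-m+1)\}\qquad\text{for }0<\theta'\le\theta_z.\tag{A.16}$$

Put

$$L_t=\sum_{s\le t,\ Z_s\text{ old}}\ \sum_{t<r<s+n}p_r(Z_s)h_r(Z_s),\qquad\Lambda_{\mathbf x}(m)=EL_{kn}.$$

Part C and (A.16) show that $\Lambda_{\mathbf x}(m)=O(1)$.

**Part H.** We have $1-\sigma_{\mathbf x}(m)=\exp\{-\Lambda_{\mathbf x}(m)\}+o(1)$.

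*Proof of H.* Let $F_t=e^{-L_t}$ if no old draw has occurred in $V_{m-1}$ by time $t$, and let $F_t=0$ otherwise. Then $EF_{mn}=1-\sigma_{\mathbf x}(m)$. With $b_t=\sum_{s\in W_t,\ Z_s\text{ old}}p_t(Z_s)h_t(Z_s)$, the definitions give

$$F_t=F_{t-1}e^{b_t}\big[1-h_t(Z_t)1\{Z_t\text{ old}\}\big],\qquad E[F_t\mid\text{past}]=F_{t-1}e^{b_t}(1-b_t/S_t).$$

By Part C and (A.16), $Eb_t=O(1/n)$.

For $t\le mn/2$, (A.16) gives $b_t=O(n^{-1/2})$. For $mn/2<t\le mn$, $b_t$ is $O(1/n)$ times the number of old draws between times $mn/2-n$ and $mn$. That number has mean $O(\sqrt n)$. Hence, with probability $1-o(1)$, both $b_t\le n^{-1/4}$ and (A.6) hold for all $kn<t\le mn$. Stop just before either condition first fails, which is possible because both are determined before time $t$. This gives

$$|EF_{mn}-EF_{kn}|\le o(1)+O\Big(n^{-1}\sum_{kn<t\le mn}(\varepsilon_t+n^{-1/4})\Big)=o(1).$$

It remains to show that $L_{kn}$ is concentrated. It is a sum of functions of single coordinates of $\mathbf X^{(k)}$, each of size $O(e^{\theta k}/n)$. Change one draw, and couple the later draws maximally. By (A.13), the expected total number of disagreements grows by a factor of at most $1+O(1/n)$ per draw, so it is at most $e^{O(k)}$ at time $kn$. The Doob martingale of $L_{kn}$ thus has $kn$ increments, each at most $e^{O(k)}/n$. Its variance is $o(1)$, and Part H follows.

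**Part I.** We have $\Lambda_{\mathbf x}(m+1)=e^{-\theta}\Lambda_{\mathbf x}(m)+o(1)$.

*Proof of I.* Increasing $m$ by 1 replaces $h_t$ by $h_{t-n}$. The state $\mathbf X^{(k)}$ has on average $O(ne^{-\theta k})$ old coordinates. It is therefore enough to show that, uniformly in $z$ and $t\in V_k$,

$$h_{t-n}(z)=e^{-\theta}h_t(z)+o(e^{\theta k}/n).\tag{A.17}$$

If $\theta_z\ge\theta+(\log n)^{-1/2}$, then (A.16) shows that both terms are $o(e^{\theta k}/n)$.

Otherwise, $\theta_z=\theta+o(1)$, $D(z)$ is bounded away from 0, and the clock has increments $O(1/n)$. The numbers $\chi_t=h_t(z)e^{\theta_z(m-\tau_t)}$ are bounded by (A.16). For $t\le mn/2$ they satisfy

$$\chi_t=\sum_{t<r<t+n}p_r(z)e^{\theta_z(\tau_r-\tau_t)}\chi_r+O(n^{-1/2}).$$

The weights in this sum add to $1+O(1/n)$. After normalization they define an increasing walk on the integers that moves from $t$ to each $r\in(t,t+n)$ with probability at least $p_r(z)/2$. The walk skips no block $V_j$ and spends $O(1)$ expected time in each.

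From any point of $V_j$, the walk reaches clock values in $[j+1.25,j+1.35]$ in two moves with probability bounded below. After a third move, its distribution dominates a constant multiple of $p_r(z)$ on $\{r:j+1.5\le\tau_r\le j+2\}$. The distributions of its first entry into $V_{j+2}$ from any two points of $V_j$ therefore overlap by a constant $c'>0$. So, for $j+3\le m/2$,

$$\operatorname{osc}_{V_j}\chi\le(1-c')\operatorname{osc}_{V_{j+2}}\chi+O(n^{-1/2}).$$

Iteration gives $\operatorname{osc}_{V_k}\chi=o(1)$. For $t\in V_k$, $\chi_{t-n}$ is within $o(1)$ of an average of $\chi$ over $V_k$. Hence $\chi_{t-n}=\chi_t+o(1)$, which gives (A.17) and proves Part I.

Let $m'=\lceil m_*\rceil$ and $\Lambda_*=\sup_{\mathbf x}\Lambda_{\mathbf x}(m')$. Parts H and I and Theorem 2(a) give

$$d(m)=1-\exp\{-\Lambda_*e^{-\theta(m-m')}\}+o(1)$$

whenever $m-m_*$ is bounded. The lower bound in Theorem 2(b) shows that $\Lambda_*$ stays away from 0 for large $n$. Take $m_0=m'+\theta^{-1}\log\Lambda_*$. Both sides of the display are nonincreasing in $m$ and lie in $[0,1]$, so the approximation extends uniformly to all $m$.

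### A.4 Proof of Theorem 4 and Inequality (6)

Let $n^*$ be the number of distinct coordinates. Replace each likelihood by its minimum on each of $K=\lceil R\sqrt n\rceil$ equal cells, and call the resulting posterior $\tilde\pi$. Then $d\pi/d\tilde\pi\le e^{nR^2/K}$.

Under $\tilde\pi$, given the cell counts $n_J$, the variable $n^*$ is a sum of independent Bernoulli variables. With $a=A_0/K$, its conditional mean is

$$\sum_J\sum_{0\le l<n_J}\frac a{a+l}\le K+A_0\log(1+n/A_0).$$

By Jensen's inequality,

$$E_\pi n^*\le\log E_\pi e^{n^*}\le\frac{nR^2}K+(e-1)\big[K+A_0\log(1+n/A_0)\big]\le5R\sqrt n+2A_0\log(1+n/A_0).\tag{A.18}$$

Let $f$ be $\sum_i\xi(X_i)$ minus its posterior mean, where $\xi$ takes the values $\pm1$. The $i$th update acts on $L^2(\pi)$ as an orthogonal projection $E_i$, and $\|f-E_if\|_2^2\le1$. For any $h$, the decomposition $f-E_ih=(f-E_if)+E_i(f-h)$ is orthogonal. Iterating it, as in Sen (2012), gives $\|f-\mathsf P^mf\|_2^2\le mn$, where $\mathsf P$ is the operator for one step.

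On the other hand, the Cauchy–Schwarz inequality gives $(\mathsf P^mf)^2\le2d(m)(\mathsf P^mf^2+E_\pi f^2)$, so $\|\mathsf P^mf\|_2^2\le4d(m)\|f\|_2^2$. If $d(m)\le1/16$, it follows that $\|f\|_2^2\le4mn$.

Now let $\xi$ take independent random signs on the cells of a fine partition, with counts $n_J$. The average of $\|f\|_2^2$ over the signs is

$$\sum_J\operatorname{var}_\pi(n_J)\ge\frac{n^2}{E_\pi n^*}-n\max_JE_\pi n_J.$$

The last term tends to 0 as the partition is refined. Thus $m\ge n/(4E_\pi n^*)$, and (A.18) proves the theorem.

For (6), the Lipschitz bound on $\log\lambda_i$ gives $\langle\lambda_i,\alpha\rangle\ge A_0\max\lambda_i/(2R^2)$. If two states differ in $M$ coordinates, then their update distributions are at distance at most $2R^2M/A_0$. We may assume that $2R^2n/A_0<1$. Under the maximal coupling, induction on the draws shows that each coordinate differs after step $m$ with probability at most $(2R^2n/A_0)^m$. A union bound gives (6).
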